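# Trading Intervention Size for Replicates in a Mixture of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of directed acyclic graphs (DAGs), every unit of a population follows one of several unknown causal models. Varıcı, Katz, Wei, Sattigeri and Tajer showed that, with one sample per unit, conditional independence tests need interventions on $d+1$ nodes to find the parents of a node that has $d$ parents across the mixture. This paper asks how much of that size can be exchanged for $R$ repeated measurements of each unit, when the number of components is unrestricted. First, it finds the exact trade-off when all measurements of a unit share one intervention. Interventions of size $s\le d$ suffice in the worst case if and only if $R\ge 2^{d-s+3}-2$, so each doubling of the replicates saves one node. The lower bound applies to every inference procedure. Next, it shows that the exponential cost disappears when the measurements of a unit can receive different interventions. Four replicates and $n$ single-node experiments then identify all edges on $n$ nodes, with a sample bound that does not involve the number of components. With three replicates, the required size is exactly $\lfloor n/2\rfloor$.

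## 1 Introduction

Patients, cell lines and other experimental units often differ in their causal structure. A mixture of DAGs describes such a population by assigning each unit a hidden component. A basic goal is to learn the *true edges*, which are the edges present in at least one component. Varıcı et al. [1] showed that this calls for large interventions. If a node has $d$ parents in the union of the components, size $d+1$ is sufficient for conditional independence (CI) tests and is necessary in the worst case.

That result assumes that each unit is observed once. In practice, a patient can be measured repeatedly, and a clone yields many cells. Such *replicates* come from the same component, although the component remains unknown. Since another measurement is often cheaper than another simultaneous knockout, we ask: *how many replicates does it take to reduce the intervention size by one node?*

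The answer depends on the design. In a *shared* experiment, a unit receives one intervention and is then measured $R$ times. In a *split* experiment, its replicates may receive different interventions. Our contributions are the following.

- **Exact trade-off:** For shared experiments, the necessary and sufficient intervention size is given by the following table.

| Replicates $R$ | 1–5 | 6–13 | 14–29 | 30–61 | … | $\ge 2^{d+2}-2$ |
|---|---|---|---|---|---|---|
| Size | $d+1$ | $d$ | $d-1$ | $d-2$ | … | $1$ |

- **Robustness:** Below half of the required number of replicates, identification fails on an open set of parameters.
- **Role of cycles:** The exponential cost comes from parents of a node that are its descendants in other components. Without them, four replicates and single-node interventions suffice.
- **Algorithm:** For split experiments, a collision test on four replicates learns all true edges from single-node interventions, whatever the cycles. Four is the least number of replicates that permits a bounded size.

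**Causal discovery in mixtures.** The observational problem is studied in [2–4], and the interventional problem is introduced in [1]. The study in [5] uses rank tests to identify, generically, the equivalence class of a sparse graph shared by a known number of components. All of these use one sample per unit.

**Mixtures with grouped samples.** A mixture of $K$ arbitrary distributions is identifiable from $2K-1$ samples per group [6, 7]. Four samples determine it if the components are linearly independent [7]. These results recover the components themselves. We recover only the edges, and need neither a bound on $K$ nor linear independence. This matters when units have their own parameters. The study in [8] identifies a DAG from two samples per environment, assuming one graph and mechanisms that vary independently. We assume neither.

**Related techniques.** The study in [9] tests conditional independence with an unbiased degree-four statistic and proves lower bounds by matching three moments. Our sums of squares follow the same principle. The study in [10] shows that an unknown ordering can force exponentially many CI queries, whereas our lower bound concerns the degree of an arbitrary statistic. One step of its proof adapts the Fourier argument for sum complexes in [11].

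## 2 Preliminaries and definitions

### 2.1 Mixture model

Let $V$ be a set of $n$ nodes, where $X_v$ takes values in a finite alphabet with at least two letters. A *component* $\theta$ is a DAG on $V$ with strictly positive mechanisms $\theta_v(x)=\theta_v(x_v\mid x_{\mathrm{pa}_\theta(v)})$. A *mixture* $M$ is a finite set of components with positive weights summing to one. Components may share an edge set, and their number is unknown and unrestricted. We write $\mathbb E_M$ for the weighted average over components.

As in [1], $\mathrm{pa_m}(i)$ and $\mathrm{de_m}(i)$ are the unions over components of the parents and descendants of $i$. The edge $j\to i$ is *true* if $j\in\mathrm{pa_m}(i)$.

### 2.2 Intervention model

A hard intervention on $I\subseteq V$ replaces the mechanism of each $v\in I$ by a known positive distribution $q_v$. The component $\theta$ then has distribution

$$p_{\theta,I}(x)=\kappa_I(\theta)(x)\prod_{v\in I}q_v(x_v),\qquad \kappa_I(\theta)(x)=\prod_{v\notin I}\theta_v(x).$$

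We call $\kappa_I(\theta)$ the *kernel* of the intervention.

**Definition 1 (Experiment).** An experiment with $R$ replicates is a tuple $(I_1,\dots,I_R)$. Its size is $\max_a|I_a|$, and its law is $\mathbb E_M\prod_{a=1}^R p_{\theta,I_a}(x^a)$. It is *shared* if $I_1=\dots=I_R$. A *split* experiment has no such restriction.

The law of a shared experiment on $I$ determines $\mathbb E_M\,h(p_{\theta,I})$ for every polynomial $h$ of degree at most $R$.

The *$I$-mixture DAG* of [1] consists of disjoint copies of the post-intervention DAGs and one extra node. The extra node points to all copies of each $v\notin I$ whose mechanism varies across components. The first assumption below is that of [1].

**Assumption 1 ($I$-mixture faithfulness).** For every $I$, if $X_A\perp X_B\mid X_C$ under $\mathbb E_M\,p_{\theta,I}$, then the copies of $C$ d-separate the copies of $A$ from those of $B$ in the $I$-mixture DAG.

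**Assumption 2 (Edge faithfulness).** If $j\to i$ is an edge of a component $\theta$, $j\in I$ and $i\notin I$, then $X_j\not\perp X_i\mid X_C$ under $p_{\theta,I}$ for every $C\subseteq V\setminus\{i,j\}$.

Each requirement in Assumption 2 says that a polynomial in the mechanisms is nonzero. It holds when $\theta_i$ depends nontrivially on $x_j$ alone and the other mechanisms are uniform. Hence edge-faithful components are dense for every DAG. We call a mixture *faithful* if it satisfies both assumptions.

### 2.3 Causal discovery objectives

**Definition 2 (Identification).** A family of experiments *identifies* $\mathrm{pa_m}(i)$ in a faithful mixture $M$ if every faithful mixture with the same laws for these experiments has the same set $\mathrm{pa_m}(i)$.

We seek the pairs $(R,s)$ for which the experiments with $R$ replicates and size at most $s$ identify $\mathrm{pa_m}(i)$. Section 3 treats shared experiments, and Section 4 treats split experiments.

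## 3 Replicates under a shared intervention

Suppose that $j\notin\mathrm{pa_m}(i)$, and intervene on $j$ and on all but $t$ mixture parents of $i$. In each component, some subset of the remaining $t$ parents, together with the intervened ones, separates $j$ from $i$. The subset varies across components, because conditioning on a parent from one component can open a collider in another.

A product of $2^t$ sums of squares covers all subsets at once. Its mean is zero only if every component satisfies one of the independences. Our main result is that no use of the data improves on this product.

**Theorem 1 (Intervention size versus replicates).** Let $1\le s\le d$ and $R^*=2^{d-s+3}-2$. Consider all shared experiments with $R$ replicates and size at most $s$.

1. **Sufficiency:** If $R\ge R^*$, they identify $\mathrm{pa_m}(i)$ in every faithful mixture with $|\mathrm{pa_m}(i)|\le d$.
2. **Necessity:** If $R<R^*$, there are two faithful mixtures on $d+2$ nodes with identical laws for all of them. In the first, $|\mathrm{pa_m}(i)|=d$ and $j\notin\mathrm{pa_m}(i)$. In the second, $j\to i$ is a true edge.

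Size $d+1$ suffices with one replicate [1, Theorem 1]. Therefore, the least sufficient size $s\ge1$ is

$$\max\Big\{1,\ \min\big\{d+1,\ d+3-\lfloor\log_2(R+2)\rfloor\big\}\Big\}.$$

The necessity statement covers all tests and all adaptive strategies, even with infinitely many units. Its mixtures have binary $X_i$ and $X_j$, and $4d$ letters for each other variable. The next result shows that, up to a factor of two in $R$, the failure needs no fine-tuning.

**Theorem 2 (Failure on an open set).** Let $1\le s\le d$ and $R<R^*/2$. There is a faithful mixture $M$ on $d+2$ nodes, with $|\mathrm{pa_m}(i)|=d$ and $j\notin\mathrm{pa_m}(i)$, that has the following property for the experiments of Theorem 1. Every mixture whose laws are close enough to those of $M$ has exactly the same laws as a faithful reweighting of $M$.

For example, perturb all parameters of $M$ slightly and add, with small weight, any component containing $j\to i$. The resulting data are reproduced exactly by a mixture without that edge.

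The worst case relies on cycles across components, as the following refinement shows.

**Theorem 3 (Few feedback parents).** Let $s\ge1$, and let $c=|\mathrm{pa_m}(i)\cap\mathrm{de_m}(i)|$ in a faithful mixture. Shared experiments of size at most $s$ identify $\mathrm{pa_m}(i)$ if $R\ge4\cdot2^{\max\{0,\,c+1-s\}}$. In particular, if the true edges form a DAG, then $R=4$ and $s=1$ suffice.

## 4 Learning algorithm and its analysis

### 4.1 Causal discovery from split experiments

A split experiment can compare a unit with itself. Within a component, $p_{\theta,\emptyset}/p_{\theta,\{i\}}=\theta_i/q_i$. This ratio depends only on $i$ and its parents, regardless of which other nodes are descendants of $i$. We test this property by counting collisions.

In the experiment $(\emptyset,\emptyset,\{i\},\{i\})$, let $Y_1,Y_2$ be the untreated replicates and $Z_1,Z_2$ the treated ones. Write $x\equiv_A x'$ if $x$ and $x'$ agree on $A\cup\{i\}$. For $A\subseteq W\subseteq V\setminus\{i\}$, define

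$$
\begin{aligned}
D_i(A,W)={}&\mathbb P(Y_1\equiv_W Y_2,\ Z_1\equiv_W Z_2,\ Y_1\equiv_A Z_1)\\
&-\mathbb P(Y_1\equiv_W Z_1,\ Y_2\equiv_W Z_2,\ Y_1\equiv_A Y_2).
\end{aligned}
$$

**Algorithm 1.** The inputs are a bound $d$ on all $|\mathrm{pa_m}(i)|$, a threshold $\tau$, and a number of units $N$. For each $i\in V$:

1. **Collect data.** Run $(\emptyset,\emptyset,\{i\},\{i\})$ on $N$ independent units, and let $\hat D_i$ be the empirical version of $D_i$.
2. **Test candidate sets.** Accept $A\subseteq V\setminus\{i\}$ with $|A|\le d$ if $\hat D_i(A,A\cup B)\le\tau$ for all $B\subseteq V\setminus\{i\}$ with $|B|\le d$.
3. **Identify mixture parents.** Return the intersection of the accepted sets.

### 4.2 Guarantees of the algorithm

The algorithm needs only *minimality*: for every true edge $j\to i$, some component's mechanism $\theta_i$ depends on $x_j$. This follows from Assumption 2 with $I=V\setminus\{i\}$.

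**Theorem 4 (Four replicates).** Under minimality, Algorithm 1 with exact probabilities and $\tau=0$ returns $\mathrm{pa_m}(i)$ for all $i$.

Suppose further that all mechanisms and all $q_v$ are at least $\eta$. Suppose also that each true edge $j\to i$ has configurations $x,x'$, differing only at $j$, with $\mathbb E_M(\theta_i(x)-\theta_i(x'))^2\ge\gamma^2$. Then the algorithm is correct with probability at least $1-\delta$ when

$$\tau=\tfrac12\eta^{8d+2}\gamma^2,\qquad N\ge 2\tau^{-2}\log(2n^{2d+1}/\delta).$$

For fixed $d,\eta,\gamma,\delta$, the algorithm runs in polynomial time and uses $O(\log n)$ units per experiment. The fourth replicate cannot be dropped.

**Theorem 5 (Three replicates).** Let $n\ge3$, and consider split experiments with three replicates.

1. **Sufficiency:** Size $\lfloor n/2\rfloor$ identifies all true edges of every faithful mixture on $n$ nodes.
2. **Necessity:** There are two faithful mixtures on $n$ binary variables that have different true edges and identical laws for all experiments of smaller size.

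## 5 Conclusion

We have determined how replicates substitute for intervention size in a mixture of DAGs. Under a shared intervention, the saving is logarithmic in the number of replicates. When replicates can be treated differently, four of them reduce the size to one. The lower bounds allow arbitrarily many components, and those of Section 3 use alphabets that grow linearly with $d$. The exact shared trade-off for binary variables remains open.

# Appendices

## A Auxiliary results

The *proper marginals* of an array indexed by $\mathbb Z_{4d}^S$ are the arrays obtained by summing out at least one coordinate.

**Lemma 1.** Let $1\le|S|\le d$, let $A\subset\mathbb Z_{4d}$ consist of $d$ consecutive residues, and let $\Gamma=\{x\in\mathbb Z_{4d}^S:\sum_kx_k\in A\}$. Every real array on $\mathbb Z_{4d}^S$ has the same proper marginals as some array supported on $\Gamma$.

*Proof.* The orthogonal complement of the arrays with zero proper marginals consists of the functions $g=\sum_{k\in S}g_k(x_{S\setminus k})$. It suffices to show that such a $g$ is zero if it vanishes on $\Gamma$.

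Write $g(x)=\sum_\xi\hat g(\xi)\omega^{\xi\cdot x}$, where $\omega$ is a primitive $4d$-th root of unity. Then $\hat g(\xi)=0$ unless some $\xi_k=0$. For every $\xi$ and every $a\in A$,

$$0=\sum_{x:\ \sum_k x_k=a}g(x)\,\omega^{-\xi\cdot x}=(4d)^{|S|-1}\sum_{u\in\mathbb Z_{4d}}\hat g(\xi+u\mathbf 1)\,\omega^{ua}.$$

Only the values $u=-\xi_k$ contribute, and there are at most $d$ of them. The $d$ consecutive values of $a$ give a Vandermonde system, so all the coefficients vanish. In particular, $\hat g(\xi)=0$. ∎

**Setting for the lower bounds.** Let $V=\{j,i\}\cup P$ with $|P|=d\ge1$. Let $X_j$ and $X_i$ be binary, and let all $q_v$ be uniform. Define $\psi(\theta)$ as the uniform average over $x_P$ of

$$\theta_i(1\mid x_j=1,x_P)-\theta_i(1\mid x_j=0,x_P).$$

It is zero when $\theta$ lacks the edge $j\to i$. The next lemma secures Assumption 1.

**Lemma 2.** Let $M_0$ be a mixture of edge-faithful components without $j\to i$.

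1. Finitely many such components can be mixed into $M_0$ so that the result has $\mathrm{pa_m}(i)=P$, is faithful, and remains faithful under small changes of its weights.
2. If $M_0'$ is a mixture of edge-faithful components with $\mathbb E_{M_0'}\psi\ne0$, the same added components and weights can be chosen to make $M_0'$ faithful too.

*Proof.* It suffices to check Assumption 1 for single nodes $a,b$, a conditioning set $C$, and an intervention $I$. There are two special cases.

- (α) If $\{a,b\}\cup C\subseteq I$, then $a$ and $b$ are d-separated in every mixture. All these nodes are parentless, so each connecting path has a blocked collider.
- (β) If $I=P\cup\{j\}$ and $j\in\{a,b\}$, they are d-separated in every mixture without $j\to i$, since the copies of $j$ are isolated.

In every other case, we choose a DAG without $j\to i$ as follows.

- Suppose that one of the two nodes, say $b$, is outside $I$. Use $a\to b$ unless $(a,b)=(j,i)$. In that event, use $i\to j$ if $j\notin I$. If $j\in I$, choose $k\in P\setminus I$, and use $j\to k\to i$ when $k\notin C$ and $j\to k\leftarrow i$ when $k\in C$.
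- Suppose that $a,b\in I$. Choose $c\in C\setminus I$, with $c\neq i$ if possible. Use $a\to c\leftarrow b$ unless $c=i$ and, say, $a=j$. In that event there is $k\in P\setminus I$, necessarily outside $C$, and we use $j\to k\to i\leftarrow b$.

No edge of the chosen DAG enters $I$. Let the indicator of $\{X_v=0\}$ at each non-root be a noisy parity of the indicators of its parents. Then $X_a\not\perp X_b\mid X_C$ under $I$. A small perturbation keeps this dependence and makes the component edge-faithful.

List these components, together with an edge-faithful one that has $\mathrm{pa}(i)=P$. Mix them with $M_0$ using a weight vector $\lambda$, where $\lambda_0$ is the weight of $M_0$. Each required dependence says that a polynomial in $\lambda$ is nonzero, and that polynomial is nonzero at a vertex of the simplex. All the dependences therefore hold on a dense open set of $\lambda$. This proves the first part.

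The same argument handles $M_0'$, except in case (β). There, $X_j$ and the variables in $P$ are independent and uniform. For $C'\subseteq P$,

$$\mathbb P(X_i=1\mid x_j,x_{C'})=\alpha_\lambda(x_{C'})+\lambda_0\,e(x_{C'})\,x_j,$$

where $\alpha_\lambda$ is linear in $\lambda$ and $e$ has mean $\mathbb E_{M_0'}\psi\ne0$. Thus $X_j$ and $X_i$ are dependent given any $C'$.

By (α), it remains to treat $j$ and $b\in P$ given a set $C\ni i$. Fix $x_{C\setminus i}$ and $x_b$ at which $e\ne0$, and take $x_b'\ne x_b$. Suppressing $x_{C\setminus i}$, the corresponding $2\times2$ minor at $X_i=1$ is proportional to

$$\lambda_0\big[\alpha_\lambda(x_b)e(x_b')-\alpha_\lambda(x_b')e(x_b)\big].$$

Add to the list an edge-faithful component with the single edge $b\to i$ for which the bracket is nonzero. The minor is then a nonzero polynomial in $\lambda$. A generic $\lambda$ meets all the requirements for both mixtures. ∎

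For a given family of experiments, let $\Phi(\theta)$ be the vector of their laws under the single component $\theta$. The laws under $M$ are then $\mathbb E_M\Phi$.

**Lemma 3.** Let $\Xi$ be a set of components, and let $\Xi_0\ne\emptyset$ consist of its members without $j\to i$. Assume that the edge-faithful members are dense in each of these sets. Suppose that every function

$$F=(\text{an affine function of }\Phi)+c\,\psi,\qquad c\in\mathbb R,$$

that is nonnegative on $\Xi$ and zero on $\Xi_0$ has $c=0$ and is zero on $\Xi$. Then there are two faithful mixtures with identical laws, one with $\mathrm{pa_m}(i)=P$ and the other with $j\in\mathrm{pa_m}(i)$.

*Proof.* Let $\mathcal C$ be the convex hull of $(\Phi,\psi)(\theta)$ over the edge-faithful $\theta\in\Xi$. Choose finitely many edge-faithful members of $\Xi_0$ whose images affinely span those of $\Xi_0$. Let $M_0$ be their uniform mixture, and put $\mu=\mathbb E_{M_0}(\Phi,\psi)$.

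Suppose that $\mu$ is not in the relative interior of $\mathcal C$. The supporting hyperplane theorem gives an affine function that is nonnegative on $\mathcal C$, zero at $\mu$, and not identically zero on $\mathcal C$. It vanishes at every component of $M_0$, and hence on $\Xi_0$. By density, it is nonnegative on $\Xi$. This contradicts the hypothesis, so $\mu$ is in the relative interior.

The vector $(0,1)$ is parallel to the affine hull of $\mathcal C$, since otherwise an $F$ with $c\ne0$ would vanish on $\Xi$. Therefore $\mu+(0,\varepsilon)\in\mathcal C$ for some $\varepsilon>0$. This gives a finite mixture $M_0'$ with the same laws as $M_0$ and with $\mathbb E_{M_0'}\psi=\varepsilon$. In particular, $M_0'$ contains $j\to i$. Applying Lemma 2 to the pair preserves the equality of the laws. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1: sufficiency

Let $M$ and $M'$ be faithful mixtures with the same laws. Let $P$ and $P'$ be their sets of mixture parents of $i$, with $|P|\le d$. Fix $j\notin P\cup\{i\}$. Choose $J\subseteq P$ of size $\min\{s-1,|P|\}$, and put $I=J\cup\{j\}$ and $T=P\setminus J$. Then $|T|\le d+1-s$.

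For $\emptyset\ne S\subseteq T$, let $Q_S(p)$ be the sum of the squared $2\times2$ minors of the matrices $[p(x_j,x_i,x_{J\cup S})]_{x_j,x_i}$, over all $x_{J\cup S}$. Also let

$$Q_\emptyset(p)=\sum_{x_j,x_i,x_J}\big(p(x_j,x_i,x_J)-q_j(x_j)\,p(x_i,x_J)\big)^2.$$

Under $p_{\theta,I}$, the variable $X_j$ has law $q_j$ and is independent of $X_J$. Hence, for every $S\subseteq T$, we have $Q_S(p_{\theta,I})=0$ exactly when $X_j\perp X_i\mid X_{J\cup S}$. The nonnegative polynomial $Q=\prod_{S\subseteq T}Q_S$ has degree at most $2+4(2^{|T|}-1)\le R^*$.

For a component $\theta$ of $M$, take $S=\mathrm{pa}_\theta(i)\setminus J$. After the intervention, $j$ and the nodes of $J$ are non-descendants of $i$. The local Markov property gives $Q_S(p_{\theta,I})=0$. Thus

$$\mathbb E_{M'}Q(p_{\theta,I})=\mathbb E_MQ(p_{\theta,I})=0.$$

Every component of $M'$ therefore satisfies one of the independences. By Assumption 2, none contains $j\to i$. Hence $P'\subseteq P$. In particular $|P'|\le d$, and exchanging the two mixtures gives $P=P'$. ∎

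### B.2 Proof of Theorem 1: necessity

Use the setting of Appendix A, with alphabet $\mathbb Z_{4d}$ for the nodes of $P$. Let $\Xi$ be the set of all components. We verify the hypothesis of Lemma 3 in three steps. The first separates the experiments from each other. The second bounds the degree of a polynomial that vanishes on all the relevant independence models. The third uses nonnegativity to double that bound.

Let $\mathcal A_I$ be the affine space of real arrays that sum to one over $x_{V\setminus I}$ for each $x_I$. The functions in Lemma 3 have the form

$$F(\theta)=\sum_{|I|\le s}f_I(\kappa_I(\theta))+c\,\psi(\theta),\tag{1}$$

where $f_I$ is a polynomial of degree at most $R$ on $\mathcal A_I$. Vanishing and nonnegativity extend by continuity to mechanisms with zero entries, so we may use the following device.

**Isolation.** Let the nodes of $I$ be roots in both $\theta$ and $\theta'$. Suppose that their other mechanisms agree at every $x$ with $x_I\ne z$. In both components, replace the mechanism of each $v\in I$ by the same point mass at a letter other than $z_v$. This leaves $\kappa_I$ unchanged, and afterwards

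$$\kappa_{I'}(\theta)=\kappa_{I'}(\theta')\qquad\text{for all }I'\not\supseteq I.\tag{2}$$

Indeed, take $v\in I\setminus I'$. Both kernels vanish where $x_v=z_v$, and all mechanisms agree elsewhere.

**Step 1: Separating the experiments.**

**Lemma 4.** If the function (1) vanishes on $\Xi_0$, then each $f_I$ is constant on $\kappa_I(\Xi_0)$.

*Proof.* We use downward induction on $|I|$. By (2) and the induction hypothesis, $f_I(\kappa_I(\theta))=f_I(\kappa_I(\theta'))$ for any $\theta,\theta'\in\Xi_0$ to which isolation applies.

Given $\theta\in\Xi_0$, make the nodes of $I$ roots, and add all edges from $I$ to $V\setminus I$ other than $j\to i$. Keeping the mechanisms outside $I$ preserves $\kappa_I$. We can now alter those mechanisms at one value of $x_I$ at a time while staying in $\Xi_0$. The only exception is the mechanism of $i$ when $j\in I$. Thus the value of $f_I$ does not depend on any of the other mechanisms. If $j\notin I$ or $i\in I$, we make all of them uniform, and the claim follows.

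Otherwise $I=J\cup\{j\}$ with $J\subset P$, and $T=P\setminus J$ is nonempty because $s\le d$. Make the mechanisms of $T$ uniform. It then suffices to prove constancy on the positive kernels $\pi(x_T,x_i\mid x_J)$ that do not involve $x_j$.

Each such kernel is realized in $\Xi_0$ with $i$ before $T$, and also with $i$ after $T$. The first realization shows that $f_I(\pi)$ is a function of the marginal $\pi(x_i\mid x_J)$. The second shows that it is a function of the conditional $\pi(x_i\mid x_T,x_J)$.

Any two positive marginals take their values in $(\varepsilon,1-\varepsilon)$ for some $\varepsilon>0$. Let $\pi(1\mid x_T,x_J)$ equal $\varepsilon$ at one value of $x_T$ and $1-\varepsilon$ at all others. Both marginals arise from this one conditional under suitable positive laws of $X_T$ given $X_J$. Hence they give the same value of $f_I$. ∎

The constants in Lemma 4 sum to zero. Subtracting them, we may assume that $f_I=0$ on $\kappa_I(\Xi_0)$ for every $I$. If $j\notin I$ or $i\in I$, every positive kernel lies in $\kappa_I(\Xi_0)$, because we can factor it with $i$ before $j$. For these sets, $f_I\equiv0$.

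**Step 2: A degree bound.** Let $I=J\cup\{j\}$ with $J\subseteq P$, and put $T=P\setminus J$ and $t=|T|$. View $\kappa\in\mathcal A_I$ as an array of $2\times2$ matrices $\kappa(x_J,x_T)$, with rows indexed by $x_j$ and columns by $x_i$. In this step, a subscript $S\subseteq T$ on an array denotes summation over $x_{T\setminus S}$. Define

$$\mathcal Z_S=\{\kappa\in\mathcal A_I:\ \det\kappa_S(x_J,x_S)=0\ \text{ for all }x_J,x_S\},$$

and let $\mathcal Z_S^+$ be the set of its positive members. They satisfy $X_i\perp X_j\mid X_{J\cup S}$. Factoring in the order $I,\,S,\,i,\,T\setminus S$ shows that $\mathcal Z_S^+\subseteq\kappa_I(\Xi_0)$.

**Lemma 5.** Let $h$ be a nonzero polynomial on $\mathcal A_I$ that vanishes on every $\mathcal Z_S^+$. Then $\deg h\ge2^{t+1}-1$. If its gradient on $\mathcal A_I$ also vanishes on these sets, then $\deg h\ge2^{t+2}-2$.

*Proof.* *Removing positivity.* We first show that a polynomial vanishing on $\mathcal Z_S^+$ vanishes on $\mathcal Z_S$. Consider the arrays

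$$\kappa=(4d)^{-|T\setminus S|}\,\alpha(x_J,x_S)\,\beta(x_J,x_S)^\top+\rho(x_J,x_T).$$

Here $\alpha,\beta\in\mathbb R^2$, $\sum_{x_S}\alpha=(1,1)^\top$, the entries of each $\beta$ sum to one, and $\rho_S=0$. These parameters range over an affine space, an open subset of which maps into $\mathcal Z_S^+$. The polynomial therefore vanishes on the whole image.

The image contains every member of $\mathcal Z_S$ whose blocks $\kappa_S$ can be written as $ab^\top$ with $b_0+b_1\ne0$. Every other member is a limit of these: perturb the vectors $b$, rescale the rows to restore the totals, and keep $\rho$. This proves the claim, which applies to $h$ and to its partial derivatives.

*A surjective map.* Fix $x_J$ and omit it from the notation. Partition $\mathbb Z_{4d}$ into four arcs $A_{ab}$ of length $d$, indexed by $a,b\in\{0,1\}$. For $S\ne\emptyset$, let $\Gamma_{ab}=\{x_S:\sum_kx_k\in A_{ab}\}$. Let $e_{ab}$ denote the matrix units, and put $E^S(x_S)=e_{1-b,b}$ on $\Gamma_{ab}$. For real arrays $y$, consider the linear map

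$$y\ \longmapsto\ \text{the proper marginals of }\ y(x_S)\,\kappa_S(x_S)\,E^S(x_S).\tag{3}$$

Its target is the space of all families of proper marginals of matrix-valued arrays on $\mathbb Z_{4d}^S$.

There is a $\kappa\in\mathcal A_I$ with $\kappa_S=e_{a,1-b}/(2|\Gamma_{ab}|)$ on each $\Gamma_{ab}$. For this choice, $\kappa_SE^S$ is a nonzero multiple of $e_{ab}$ on $\Gamma_{ab}$. Applying Lemma 1 to each of the four matrix entries shows that (3) is onto. Surjectivity is witnessed by a nonzero minor, which is a polynomial in $\kappa$. Hence, for a dense set of $\kappa\in\mathcal A_I$, the map (3) is onto for all $S\neq\emptyset$ and all $x_J$. Fix such a $\kappa$.

*A line through all the models.* Choose distinct nonzero reals $\lambda_\emptyset$ and $\lambda_S^+,\lambda_S^-$ for $\emptyset\ne S\subseteq T$. There are $2^{t+1}-1$ of them. Start with $w=\lambda_\emptyset(\kappa-u)$, where $u$ is the uniform kernel. Then $w$ is parallel to $\mathcal A_I$, and $\kappa-w/\lambda_\emptyset\in\mathcal Z_\emptyset$. Both properties depend only on $w_\emptyset$.

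Process the nonempty sets $S$ in order of nondecreasing size. For each $x_J$, surjectivity of (3) gives a $y$ such that

$$w^*=\kappa_S\big(\operatorname{diag}(\lambda_S^+,\lambda_S^-)+yE^S\big)$$

has the same proper marginals as the current $w_S$. Add $(4d)^{-|T\setminus S|}(w^*-w_S)$ to $w$. This makes $w_S=w^*$. The correction sums to zero over each coordinate in $S$, so it leaves $w_{S'}$ unchanged whenever $S'\not\supseteq S$. In particular, all earlier work is preserved.

The matrix in parentheses is triangular, with eigenvalues $\lambda_S^\pm$. Consequently, the final $w$ satisfies $\kappa-w/\lambda_S^\pm\in\mathcal Z_S$ for all $S\ne\emptyset$.

The univariate polynomial $\sigma\mapsto h(\kappa-\sigma w)$ thus has $2^{t+1}-1$ distinct zeros. Under the gradient hypothesis, all of them are at least double. If $\deg h$ were below the stated bound, this polynomial would vanish identically, giving $h(\kappa)=0$. Since $\kappa$ ranges over a dense set, $h$ would be zero. ∎

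**Step 3: Using nonnegativity.** Let $R<R^*$, and let (1) be nonnegative on $\Xi$ and zero on $\Xi_0$. Since $\psi$ is linear in $\kappa_{P\cup\{j\}}$, we regard $c\psi$ as one more term $f_{P\cup\{j\}}$ of the sum. We prove by downward induction on $|I|$ that $f_I\equiv0$ for the remaining sets $I=J\cup\{j\}$.

Take $\kappa\in\mathcal Z_S^+$ and a value $z$ of $x_I$. Let $\kappa'$ be any positive kernel that agrees with $\kappa$ wherever $x_I\ne z$. Factor both in the order $I,\,S,\,i,\,T\setminus S$, with the nodes of $I$ as roots. This gives $\theta\in\Xi_0$ and $\theta'\in\Xi$, to which we apply isolation.

In $F(\theta')$, the terms with $I'\supsetneq I$ vanish by induction and Step 1. The terms with $I'\not\supseteq I$ vanish by (2). Therefore

$$f_I(\kappa')=F(\theta')\ge0=f_I(\kappa).$$

So all derivatives of $f_I$ at $\kappa$ vanish in the directions supported on $\{x_I=z\}$. As $z$ varies, these directions span those of $\mathcal A_I$. Hence the gradient of $f_I$ vanishes on every $\mathcal Z_S^+$.

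For $I=P\cup\{j\}$, this gives $c=0$. For $|I|\le s$, we have $t\ge d+1-s$, so

$$\deg f_I\le R<R^*\le2^{t+2}-2.$$

Lemma 5 gives $f_I\equiv0$. Thus $F\equiv0$, and Lemma 3 completes the proof. ∎

### B.3 Proof of Theorem 2

Use the setting of B.2. Suppose that an affine function of $\Phi$ vanishes on $\Xi_0$, and write it as (1) with $c=0$. After Step 1, each remaining $f_I$ vanishes on all $\mathcal Z_S^+$ and has degree less than $R^*/2\le2^{t+1}-1$. By Lemma 5, it is zero. Therefore $\Phi(\Xi_0)$ and $\Phi(\Xi)$ have the same affine hull $H$.

Choose edge-faithful members of $\Xi_0$ whose images affinely span $H$. Apply the first part of Lemma 2 to their uniform mixture to obtain $M$. The map from the weights of $M$, allowing any real weights that sum to one, to its laws is affine and onto $H$. It is therefore open. Small reweightings of $M$ are faithful, and their laws fill a neighborhood of $\mathbb E_M\Phi$ in $H$. The laws of every mixture lie in $H$, which proves the theorem. ∎

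### B.4 Proof of Theorem 3

Let $M,M',P,P',j$ be as in B.1, and put $U=P\cap\mathrm{de_m}(i)$. Choose $J\subseteq U$ of size $\min\{s-1,c\}$, and intervene on $J\cup\{j\}$. For $S\subseteq U\setminus J$, put $C_S=(P\setminus U)\cup J\cup S$. Let $Q_S$ be the degree-four sum of squared minors for $X_j\perp X_i\mid X_{C_S}$.

For a component $\theta$ of $M$, take $S=\mathrm{pa}_\theta(i)\cap(U\setminus J)$. Then $C_S$ contains all parents of $i$ and no post-intervention descendant of $i$, so $Q_S=0$. The product of the $Q_S$ has degree at most $R$. As in B.1, we obtain $P'\subseteq P$.

Under Assumption 1, $\mathrm{de_m}(i)$ is the set of other nodes that are dependent on $X_i$ under the intervention $\{i\}$ [1, Lemma 3]. It is thus the same in both mixtures. Hence $|P'\cap\mathrm{de_m}(i)|\le c$, and exchanging the mixtures gives $P=P'$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4

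Let $a$ and $b$ be the marginals of $p_{\theta,\emptyset}$ and $p_{\theta,\{i\}}$ on $W\cup\{i\}$. Summing over ordered pairs of configurations,

$$
\begin{aligned}
D_i(A,W)&=\mathbb E_M\sum_{x\equiv_Ax'}\big[a(x)^2b(x')^2-a(x)b(x)a(x')b(x')\big]\\
&=\tfrac12\,\mathbb E_M\sum_{x\equiv_Ax'}\big(a(x)b(x')-a(x')b(x)\big)^2.
\end{aligned}
$$

Put $P=\mathrm{pa_m}(i)$. If $P\subseteq W$, the factor $\theta_i$ can be taken outside the marginalization, so $a(x)=b(x)\theta_i(x)/q_i(x_i)$. Then

$$D_i(A,W)=\tfrac12\,\mathbb E_M\sum_{x\equiv_Ax'}\Big(\frac{b(x)b(x')}{q_i(x_i)}\Big)^2\big(\theta_i(x)-\theta_i(x')\big)^2.\tag{4}$$

If $A\supseteq P$, this is zero for every $W\supseteq A$. If $A$ omits some $j\in P$, take $W=A\cup P$ and a pair of configurations differing only at $j$. For a suitable pair, minimality makes (4) positive. Thus $P$ is accepted and every accepted set contains $P$, which proves the first claim.

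For the second claim, $|W|\le2d$ gives $b(x)\ge q_i(x_i)\eta^{2d}$. To see this, bound each factor indexed by $W$ from below and sum out the nodes outside $W\cup\{i\}$. The ordered pairs $(x,x')$ and $(x',x)$ in (4) then give

$$D_i(A,A\cup P)\ge\eta^{8d+2}\gamma^2=2\tau\qquad\text{whenever }A\not\supseteq P.$$

Each $\hat D_i$ is an average of $N$ independent variables in $[-1,1]$. By Hoeffding's inequality, it deviates from its mean by at least $\tau$ with probability at most $2e^{-N\tau^2/2}$. A union bound over the at most $n^{2d+1}$ triples $(i,A,B)$ completes the proof. ∎

### C.2 Proof of Theorem 5

**Proof of sufficiency.** Partition $V\setminus\{i\}$ into sets $V_1,V_2$ of size at most $\lfloor n/2\rfloor$. In each component, $\kappa_{V_1}\kappa_{V_2}=\theta_i^2\kappa_{\{i\}}$ and $\kappa_\emptyset=\theta_i\kappa_{\{i\}}$. Hence

$$
\begin{aligned}
&\kappa_{V_1}(x)\kappa_{V_2}(x)\kappa_{\{i\}}(x')+\kappa_{V_1}(x')\kappa_{V_2}(x')\kappa_{\{i\}}(x)-2\kappa_\emptyset(x)\kappa_\emptyset(x')\\
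&\qquad=\kappa_{\{i\}}(x)\,\kappa_{\{i\}}(x')\,\big(\theta_i(x)-\theta_i(x')\big)^2.
\end{aligned}
$$

The experiments determine the mean of the left side. By positivity and minimality, this mean is zero for all $x,x'$ differing only at $j$ exactly when $j\notin\mathrm{pa_m}(i)$.

**Proof of necessity.** Let $d=n-2$ and $s=\lfloor n/2\rfloor-1$, so that $2s<d+1$. Use the setting of Appendix A with binary variables. Let $\Xi$ consist of the components with edges $j\to k\to i$ for $k\in P$, possibly the edge $j\to i$, and the following mechanisms.

- $\mathbb P(X_j=1)=a_j$. We write $a_j'=1-a_j$.
- For $k\in P$, $\mathbb P(X_k=1\mid x_j)$ is $a_k$ if $x_j=1$ and $a_k'$ if $x_j=0$.
- $\mathbb P(X_i=1\mid x_j,x_P)=\tfrac12$ unless $x_P=\mathbf 1$. At $x_P=\mathbf 1$, it is $\tfrac12+y$ if $x_j=1$ and $\tfrac12+y'$ if $x_j=0$.

The subfamily $\Xi_0$ has $y=y'$. Edge-faithful members are dense in both families, since each polynomial requirement is met somewhere. For $j\to k$, take $a_k\ne a_k'$ and all other mechanisms uniform. For the edges into $i$, set all $a_v=a_v'=\tfrac12$, with $y=y'\ne0$ for $k\to i$ and $y\ne y'$ for $j\to i$.

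Write $a_S=\prod_{v\in S}a_v$, and define $a_S'$ likewise. Every entry of $\kappa_I$ is a multilinear polynomial in $a_j$ and the $a_k,a_k'$, plus possibly one term $\pm y\,a_S$ or $\pm y'a_S'$. Here $S=(P\cup\{j\})\setminus I$. Since $|I|\le s$ and $2s<d+1$, any two such sets $S$ intersect.

Let $F$ be as in Lemma 3. It is a polynomial of degree at most three in $(y,y')$ and at most three in $a_j$. It is nonnegative on an open parameter set and vanishes where $y=y'$. Therefore

$$F=(y-y')^2\,(G_0+G_1y+G_2y'),$$

where the polynomials $G_0,G_1,G_2$ do not involve $y$ or $y'$. In particular, the coefficient of the monomial $y$ is zero. At $a_v=0$ for all $v\in P\cup\{j\}$, that coefficient equals $c\,2^{-d}$. Hence $c=0$.

As the coefficient of $y^2$, the polynomial $G_0$ is a sum of terms $a_Sa_{S'}w$, with $S\cap S'\ne\emptyset$ and $w$ multilinear. As the coefficient of $y'^2$, it is also a sum of terms $a_S'a_{S'}'w$. The second representation shows that $G_0$ has degree at most one in each $a_k$ with $k\in P$.

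We may therefore discard from the first representation all monomials divisible by some $a_k^2$ with $k\in P$. Only terms with $S\cap S'=\{j\}$ survive, so $a_j^2$ divides $G_0$. By symmetry, $(1-a_j)^2$ divides $G_0$. Since its degree in $a_j$ is at most three, $G_0=0$.

Now $F$ is nonnegative and odd under $(y,y')\mapsto(-y,-y')$, so $F\equiv0$. Lemma 3 gives the two required mixtures. ∎
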